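# Logarithmic Regret for Online Learning and Coverage of Unknown Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the optimal regret of a robot team that covers a planar domain while learning a density drawn from a Gaussian process (GP). Du, Lin, Shen and Egerstedt bound the regret of their algorithm ORC by $O(\sqrt{(n+1)T\beta_T\gamma_T})$, where $n$ is the number of robots, $\beta_T$ the confidence parameter and $\gamma_T$ the information gain. For a class of kernels containing the RBF and all Matérn kernels, we show that the same algorithm has regret $O(\beta_T\gamma_T)$. A second algorithm, which does not know the prior, has regret $O(\log T)$. This order is optimal, and we identify the best constant in front of $\log T$ for almost every positive field. If the additional off-robot measurement used by ORC is unavailable, the optimal order is $\sqrt T$. No gap, curvature or margin condition is assumed.

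## 1. Introduction

A team that monitors a fire or a pollutant should place its robots where the phenomenon is concentrated. Voronoi-based coverage control does this by minimizing a locational cost weighted by a density function (Cortés et al., 2004). When the density is **unknown**, the team must estimate it from noisy measurements during deployment. The resulting loss in coverage quality is measured by the regret.

**Gaussian process** models have led to several regret guarantees. Benevento et al. (2020) bound the regret under the assumption that each surrogate coverage problem is solved globally. Under the same assumption, Du et al. (2026) prove $R_T=O(\sqrt{(n+1)T\beta_T\gamma_T})$ for ORC, which takes one additional measurement per step at a freely chosen point. We call this measurement the *probe*. Wei et al. (2021) use neither a probe nor global optimization, and obtain $O(T^{2/3}\log^3T)$ on graphs against a weaker, local benchmark. Wei et al. (2026) extend that approach to multiple tasks. Prajapat et al. (2022) and Zhang et al. (2024) obtain square-root rates for a different, submodular coverage objective.

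However, these analyses charge regret in proportion to the estimation error. If the cost grows quadratically around its minimizer, only the squared error should be charged. In vector quantization, such fast rates are known when a Hessian or margin condition is assumed (Pollard, 1982; Antos et al., 2005; Levrard, 2015). In Bayesian optimization, Scarlett (2018) and Iwazaki (2025) use the curvature of smooth GP paths. Here we show that the GP prior on the density supplies the **quadratic growth** needed for coverage. The contributions are as follows, with formal statements in Appendix A.

**c1)** ORC, unchanged, has regret $O(\beta_T\gamma_T)$ with high probability (Theorem 1). For the RBF kernel, this replaces $\sqrt T\log^2T$ by $\log^4T$.

**c2)** An algorithm that needs no knowledge of the mean, kernel or noise level has regret $O(\log T)$, with no dependence on $\gamma_T$ (Theorem 2).

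**c3)** For an explicit $C^*(f)>0$, every algorithm satisfies $\liminf R_T/\log T\ge C^*(f)$ almost surely on positive fields. This constant can be approached within any factor greater than one (Theorem 3).

**c4)** Without the probe, order $\sqrt T$ is both achievable and unavoidable (Theorem 4).

The finite-time upper bounds hold on continuous and discretized domains. The sharp constant and the lower bounds concern the continuous domain.

## 2. Problem Formulation

Let $\mathcal D\subset\mathbb R^2$ be compact and convex with nonempty interior, scaled to have diameter 1. Let $\nu$ be either the normalized area $\nu_0$ on $\mathcal D$ (the *continuous case*) or the uniform distribution on a finite subset (the *discretized case*). Write $S$ for its support, $\langle u,v\rangle=\int uv\,d\nu$, and $\|\cdot\|_p$ for the $L^p(\nu)$ norm.

A configuration $\mathbf x=(x^1,\dots,x^n)\in\mathcal D^n$ has closed Voronoi cells $\mathcal V^i$ and locational cost
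$$\ell(f,\mathbf x)=\langle w_{\mathbf x},f\rangle,\qquad w_{\mathbf x}(q)=\min_i|q-x^i|^2\in[0,1].$$
Let $\operatorname{dist}(\mathbf x,\mathbf z)$ be the Hausdorff distance between two configurations viewed as sets. Then $\|w_{\mathbf x}-w_{\mathbf z}\|_\infty\le2\operatorname{dist}(\mathbf x,\mathbf z)$.

At step $t$, an algorithm chooses $\mathbf x_t$ and a probe location $\tilde x_t$, using earlier measurements and independent randomization. It observes $f$ at each $x_t^i$ and at $\tilde x_t$, with independent $\mathcal N(0,\sigma^2)$ errors, where $\sigma>0$. The probe measurement is denoted $\tilde y_t$. Let $\mathbf x^*$ minimize $\ell(f,\cdot)$, and define
$$r(\mathbf x)=\ell(f,\mathbf x)-\ell(f,\mathbf x^*),\qquad r_t=r(\mathbf x_t),\qquad R_T=\sum_{t\le T}r_t.$$
All selections of minimizers are taken to be measurable.

## 3. Density Learning

We use three estimators: one of the density, one of the cost, and one of the gradient of the cost.

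### 3.1 Gaussian Process (GP)

Let $f\sim\mathcal{GP}(\mu,k)$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. The posterior mean and variance after step $t$ are $\mu_t$ and $\sigma_t^2$. Set
$$c_\sigma=\frac{2}{\log(1+\sigma^{-2})},\qquad \gamma_T=\max_{q_1,\dots,q_T\in S}\tfrac12\log\det\big(I+\sigma^{-2}[k(q_i,q_j)]\big).$$
As in the proof of Du et al., the learner's posterior is the true one. Random-feature learners correspond to taking $k$ to be the finite-rank random-feature kernel.

### 3.2 Empirical Cost

Given measurements $y_1,\dots,y_m$ at independent points $q_1,\dots,q_m\sim\nu$, the *empirical cost* is
$$\hat\ell(\mathbf x)=\frac1m\sum_{j=1}^m y_jw_{\mathbf x}(q_j).\tag{1}$$

### 3.3 Importance-Weighted Gradient

Consider the continuous case. Let $g_{\mathbf x}(q)\in\mathbb R^{2n}$ have $i$th block $2(x^i-q)$ if robot $i$ is nearest to $q$, and zero otherwise. Ties go to the lowest index. Define $\nabla\ell(f,\mathbf x)=\langle g_{\mathbf x},f\rangle$ for every $\mathbf x$.

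When the $x^i$ are distinct interior points, define the symmetric matrix $H(f,\mathbf x)$ by
$$v^\top H(f,\mathbf x)v=2\sum_i|v^i|^2\!\int_{\mathcal V^i}\!f\,d\nu_0-\sum_{i<j}\frac{2}{\operatorname{area}(\mathcal D)\,|x^i-x^j|}\int_{\mathcal V^i\cap\mathcal V^j}\!a_{ij}^2f\,dl,\tag{2}$$
where $a_{ij}(q)=(q-x^i)\cdot v^i-(q-x^j)\cdot v^j$ and $dl$ is length. This is the Hessian formula of Pollard (1982).

Suppose $\tilde x_t$ has density $p_t$ with respect to $\nu_0$, and that a function $\bar f_t$ and a configuration $\mathbf z_t$ are determined by the past. Then
$$\hat G_t=\nabla\ell(\bar f_t,\mathbf z_t)+g_{\mathbf z_t}(\tilde x_t)\,\frac{\tilde y_t-\bar f_t(\tilde x_t)}{p_t(\tilde x_t)}\tag{3}$$
is unbiased for $\nabla\ell(f,\mathbf z_t)$, given $f$ and the past. It is an augmented inverse-probability estimator (Robins et al., 1994).

## 4. Learning-Aided Coverage Algorithms

**Algorithm 1 (ORC; Du et al., 2026).** Fix a nondecreasing sequence $\beta_t\ge0$. At step $t$:

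1. Set $\hat f_t=\mu_{t-1}-\sqrt{\beta_t}\,\sigma_{t-1}$ and move to a minimizer $\mathbf x_t$ of $\ell(\hat f_t,\cdot)$.
2. Probe at $\tilde x_t\in\arg\max_S\sigma_{t-1}$ and update the posterior with all new measurements.

**Algorithm 2 (Empirical coverage).** Block $j\ge0$ consists of the steps $2^j\le t<2^{j+1}$, and $\mathbf x_1$ is arbitrary.

1. Draw every probe independently from $\nu$.
2. Throughout block $j+1$, stay at a minimizer of (1) computed from the probes of block $j$.

**Algorithm 3 (Newton-corrected coverage).** Fix $\varepsilon\in(0,1)$ and an arbitrary $\mathbf x_1$. At step $t$, suppose $m$ *pilot* probes have been taken.

1. Let $\mathbf z_t$ be the next configuration of Algorithm 2 run on the pilot probes. Label it to be as close as possible to $\mathbf z_{t-1}$.
2. Partition $\mathcal D$ into the Voronoi cells of a maximal $m^{-1/4}$-separated set. On each cell, let $\bar f_t$ be the average of the pilot measurements there. Use 0 where there are none.
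3. Set $H_t=H(\bar f_t,\mathbf z_t)$ if this matrix is defined and $\succeq I/t$. Otherwise set $H_t=I$.
4. With probability $\varepsilon$, take a pilot probe drawn from $\nu_0$. Otherwise draw the probe from the density $\pi_t\propto|H_t^{-1/2}g_{\mathbf z_t}|$. Compute (3) with $p_t=\varepsilon+(1-\varepsilon)\pi_t$.
5. Let $\mathbf x_{t+1}$ be the projection onto $\mathcal D^n$ of $t^{-1}\sum_{s\le t}(\mathbf z_s-H_s^{-1}\hat G_s)$.

The density $\pi_t$ is a Neyman allocation (Neyman, 1934). The averaging is in the spirit of Polyak and Juditsky (1992).

**Algorithm 4 (Coverage without a probe).** In epoch $j=0,1,\dots$:

1. For $2^j$ steps, place the robots at independent points drawn from $\nu$.
2. For $4^j$ steps, stay at a minimizer of (1) computed from these $n2^j$ measurements.

This alternation follows the deterministic sequencing idea of Wei et al. (2021). All four algorithms are analyzed in Appendix A.

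## 5. Conclusion

With one probe per step, the optimal regret for covering a positive GP field is logarithmic, with best constant $C^*(f)$. Without the probe, it has order $\sqrt T$. The analysis keeps the idealizations of Du et al.: a time-invariant field, global optimization and unrestricted motion. The constants in the fast finite-time bounds can be large, so the gain is at long horizons. Time-varying fields and experiments are not treated here.

## Appendix A. Regret Analysis

The first two assumptions hold throughout. The third is used only where stated.

**Assumption 1.** The field $f\sim\mathcal{GP}(\mu,k)$ has continuous paths, and $k\le1$.

**Assumption 2.** The minimizations in Algorithms 1–4 are solved globally.

**Assumption 3.** The Lipschitz functions in $\mathcal H$ are dense in $C(\mathcal D)$.

Assumptions 1 and 2 correspond to those of Du et al. Continuity is no restriction on a finite grid, since grid values can be interpolated. Assumption 3 holds for the RBF kernel and every Matérn kernel. It implies that the event $\{f>0\text{ on }\mathcal D\}$, on which $f$ is a genuine density, has positive probability.

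In our units, the theorem of Du et al. takes $\beta_t=2\log(|S|\pi^2t^2/(6\delta))$ and states that, with probability at least $1-\delta$,
$$R_T\le\sqrt{4c_\sigma(n+1)T\beta_T\gamma_T}\qquad\text{for all }T.\tag{4}$$

Define the seminorm
$$\|u\|_k=(\operatorname{Var}\langle u,f\rangle)^{1/2}=\sup_{\|\psi\|_{\mathcal H}\le1}\langle u,\psi\rangle.$$

**Lemma 1.** For $\delta\in(0,1)$, with probability at least $1-\delta$,
$$r(\mathbf x)\ge\tfrac\delta2\|w_{\mathbf x}-w_{\mathbf x^*}\|_k^2\qquad\text{for all }\mathbf x.$$

*Proof.* See Appendix B.

Closely related bounds for near-optimizers of general GPs are given by Ota (2026) and the work discussed there. We claim no novelty for Lemma 1 and prove it for completeness.

The next lemma is specific to coverage. Let $\kappa(\mathbf z)$ be the largest $\kappa\in[0,1]$ such that
$$\|w_{\mathbf x}-w_{\mathbf z}\|_k\ge\kappa\|w_{\mathbf x}-w_{\mathbf z}\|_\infty\qquad\text{for all }\mathbf x,$$
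and put $\kappa_f=\kappa(\mathbf x^*)$. This number does not depend on $T$ or on the algorithm.

**Lemma 2.** Let Assumption 3 hold.

(a) For every $\mathbf z$, $\kappa(\mathbf z)>0$. In particular, $\kappa_f>0$ whatever the sign of $f$.

(b) There is $c=c(\mathcal D)>0$ with the following property. Suppose that $\min f\ge\alpha\max f>0$, and that $|\nu(W)-\nu_0(W)|\le c(\alpha/n)^4$ for all convex $W$. Then $\kappa_f\ge\kappa_0(k,\mathcal D,n,\alpha)>0$. For a Matérn kernel of smoothness $s$, one can take $\kappa_0=c'(k,\mathcal D)(\alpha/n)^{6+2s}$.

(c) Replacing $k$ by a kernel within uniform distance $\eta$ lowers $\kappa(\mathbf z)^2$ by at most $\eta$.

*Proof.* See Appendix C.

By (b), the constants for positive fields do not deteriorate as the grid is refined. By (c), they survive a sufficiently accurate random-feature approximation.

**Theorem 1 (ORC).** Let $b_T=2\log(\pi^2T^2/(3\delta))$ and $\Gamma_T=c_\sigma(\sqrt{b_T}+\sqrt{\beta_T})^2\gamma_T$. Algorithm 1 satisfies the following.

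(a) With probability at least $1-\delta$, $R_T\le\sqrt{T\Gamma_T}$ for all $T$.

(b) With probability at least $1-2\delta$,
$$R_T\le\frac{2\Gamma_T}{\delta\kappa_f^2}\qquad\text{for all }T.$$

(c) Suppose $\beta_t\equiv0$ and the covariance operator on $L^2(\nu)$ has finite rank, with smallest positive eigenvalue $\lambda$. Then for each $T$, with probability at least $1-2\delta$, $R_T\le2c_\sigma\gamma_T/(\delta^2\lambda)=O(\log T)$.

*Proof.* See Appendix D.

For the $\beta_t$ in (4) and $|S|\ge2$, we have $\Gamma_T\le4c_\sigma\beta_T\gamma_T$. Thus (a) recovers (4) without the factor $n+1$. Under Assumption 3, (b) is of smaller order than (4) whenever (4) is sublinear, at the price of the constant $1/(\delta\kappa_f^2)$. Part (c) covers every kernel on a discretized domain and every random-feature kernel, without Assumption 3.

Below, $B_f=C_0\,n\log(2n)(\|f\|_\infty+\sigma)^2$ for an absolute constant $C_0$.

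**Theorem 2 (Logarithmic regret).** With probability at least $1-2\delta$, Algorithm 2 satisfies
$$R_T\le\|f\|_\infty+\frac{4B_f}{\delta\kappa_f^2}\log\frac T\delta\qquad\text{for all }T.$$

*Proof.* See Appendix E.

**Lemma 3.** Consider the continuous case under Assumption 3. Almost surely on $\{f>0\}$, the following hold.

(a) The points $x^{*i}$ are distinct and interior, and $r(\mathbf x)\ge c_f\operatorname{dist}(\mathbf x,\mathbf x^*)^2$ for some $c_f>0$ and all $\mathbf x$.

(b) The cost $\ell(f,\cdot)$ is $C^2$ near $\mathbf x^*$, with Hessian $H:=H(f,\mathbf x^*)\succ0$ at $\mathbf x^*$.

(c) As $\sup|\bar f-f|\to0$ and $\mathbf z\to\mathbf x^*$, we have $H(\bar f,\mathbf z)\to H$ and $g_{\mathbf z}\to g_{\mathbf x^*}$ in $L^1$.

*Proof.* See Appendix C.

**Theorem 3 (Optimal constant).** Consider the continuous case under Assumption 3, and let
$$C^*(f)=\frac{\sigma^2}{2}\left(\int_{\mathcal D}|H^{-1/2}g_{\mathbf x^*}(q)|\,d\nu_0(q)\right)^2.$$

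(a) Every algorithm, even one that knows $\mu$, $k$ and $\sigma$, satisfies
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge C^*(f)\qquad\text{almost surely on }\{f>0\}.$$

(b) Algorithm 3 satisfies
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\frac{C^*(f)}{1-\varepsilon}\qquad\text{almost surely on }\{f>0\}.$$

*Proof.* See Appendix F.

**Theorem 4 (No probe).**

(a) For each $T$, with probability at least $1-2\delta$, Algorithm 4 satisfies
$$R_T\le4\sqrt T\left(\|f\|_\infty+\frac{2B_f}{n\delta\kappa_f^2}\log\frac2\delta\right).$$

(b) Consider the continuous case under Assumption 3. For each $\delta\in(0,1)$ there is $c>0$ such that every algorithm without a probe satisfies $P(f>0,\ R_T<c\sqrt T)\le\delta$ for all $T$.

*Proof.* See Appendix G.

## Appendix B. Proof of Lemma 1

For a configuration $a$, put $L_a=\langle w_a-\frac12,f\rangle$. This differs from $\ell(f,a)$ by a term independent of $a$. Let
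$$Z_a=L_a-EL_a,\qquad C_{ab}=EZ_aZ_b,\qquad d(a,b)^2=\|w_a-w_b\|_k^2=C_{aa}+C_{bb}-2C_{ab}.$$
Since $|w_a-\frac12|\le\frac12$ and $k\le1$, we have $C_{aa}\le\frac14$ and $E\sup_a|Z_a|\le\frac12E\|f-\mu\|_1\le\frac12$.

First take a finite set $F$ of configurations. If $d(a,b)=0$, then $L_a-L_b$ is deterministic. We may therefore keep only one element of smallest mean from each such class. The events
$$\mathcal E_a=\{L_b-L_a\ge\tfrac\delta2d(a,b)^2\text{ for all }b\in F\}$$
are then disjoint.

Under the change of measure with density $\exp(\delta Z_a-\delta^2C_{aa}/2)$, the vector $(L_b-\delta C_{ab})_b$ has the original law of $L$. This shifted vector satisfies the inequalities defining $\mathcal E_a$ exactly when
$$L_b-\tfrac\delta2C_{bb}\ge L_a-\tfrac\delta2C_{aa}\qquad\text{for all }b\in F.$$
Let $\hat a$ be the almost surely unique minimizer of $L_b-\frac\delta2C_{bb}$. Summing over $a$ and using $e^x\ge1+x$ gives
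$$P\Big(\bigcup_a\mathcal E_a\Big)=E\exp\big(\delta Z_{\hat a}-\tfrac{\delta^2}2C_{\hat a\hat a}\big)\ge1-\frac\delta2-\frac{\delta^2}8\ge1-\delta.$$

Now let $F$ increase through finite sets with dense union. With probability at least $1-\delta$, the union above occurs for infinitely many of these sets. By compactness and continuity, a limit point $a$ of the corresponding configurations satisfies $L_b-L_a\ge\frac\delta2d(a,b)^2$ for all $b$. Hence $a$ is a minimizer and $d(a,\mathbf x^*)=0$, so the same inequality holds at $\mathbf x^*$. ∎

On this event, $\|w_{\mathbf x}-w_{\mathbf x^*}\|_\infty^2\le2r(\mathbf x)/(\delta\kappa_f^2)$. Consequently, for every $Z\ge0$,
$$r(\mathbf x)\le Z\|w_{\mathbf x}-w_{\mathbf x^*}\|_\infty\quad\Longrightarrow\quad r(\mathbf x)\le\frac{2Z^2}{\delta\kappa_f^2}.\tag{5}$$

## Appendix C. Proofs of Lemmas 2 and 3

Let $d_0\le\frac12$ be the inradius of $\mathcal D$, and let $B(p,t)$ denote a disc. By convexity, $B(p,t)\cap\mathcal D$ contains a disc of radius $d_0t$ whenever $p\in\mathcal D$ and $t\le1$.

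Call $\mathbf z$ *$h$-spread* if, for every $i$ and every $x\in\mathcal D\setminus\{z^i\}$, the cell $\mathcal V^i$ of $\mathbf z$ contains a disc of radius $h$ on which
$$(x-z^i)\cdot(q-z^i)\ge h|x-z^i|.$$

**Step 1: every $\mathbf z$ is $h$-spread for some $h>0$.** Let $v$ lie in the closure of the set of unit directions from $z^i$ to points of $\mathcal D$. Some such direction $v'$ has $v\cdot v'>0$, and $z^i+tv'\in\mathcal V^i$ for small $t>0$. The cell is convex with nonempty interior, so it has an interior point $q$ with $v\cdot(q-z^i)>0$. A small disc around $q$ works for all directions near $v$. Compactness gives a common $h$.

**Step 2: a disc without cancellation.** Let $\mathbf z$ be $h$-spread. Put $u=w_{\mathbf x}-w_{\mathbf z}$, $\Delta=\operatorname{dist}(\mathbf x,\mathbf z)>0$ and $\rho=d_0h/4$. We claim that
$$u\text{ has constant sign and }|u|\ge\rho\Delta\text{ on some disc of radius }\rho\text{ in }\mathcal D.\tag{6}$$
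If $\Delta<h$, choose $i,j$ with $|x^j-z^i|=\Delta$. On the disc in $\mathcal V^i$ associated with $x^j$,
$$u(q)\le|q-x^j|^2-|q-z^i|^2\le\Delta^2-2h\Delta\le-h\Delta.$$
If $\Delta\ge h$, some point $p$ of one configuration is at distance $\Delta$ from the other configuration. On $B(p,\Delta/4)\cap\mathcal D$, the function $u$ has constant sign and
$$|u|\ge(3\Delta/4)^2-(\Delta/4)^2\ge h\Delta/2.$$
This set contains a disc of radius $\rho$, which proves (6).

**Step 3: part (a).** Choose finitely many discs of radius $\rho/2$ in $\mathcal D$ such that every disc of radius $\rho$ in $\mathcal D$ contains one of them. Let $\phi_j$ be translates of a rescaled smooth bump with values in $[0,1]$, supported on these discs and equal to 1 on the concentric discs of radius $\rho/4$.

Suppose each smaller disc has $\nu$-mass at least $m_\rho>0$. By (6) and $\|u\|_\infty\le2\Delta$, some $j$ satisfies $|\langle u,\phi_j\rangle|\ge\rho m_\rho\|u\|_\infty/2$. Choose $\psi_j\in\mathcal H$ within uniform distance $\rho m_\rho/4$ of $\phi_j$. Then $|\langle u,\psi_j\rangle|\ge\rho m_\rho\|u\|_\infty/4$, so
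$$\kappa(\mathbf z)\ge\frac{\rho m_\rho}{4\max_j\|\psi_j\|_{\mathcal H}}.\tag{7}$$
This proves (a) in the continuous case. In the discretized case, density of $\mathcal H$ makes $\|\cdot\|_k$ a norm on $\mathbb R^S$, and (a) follows from equivalence of norms.

**Step 4: part (b).** The constants $c_1,c_2,\dots$ below depend only on $\mathcal D$. By comparing areas, some $p\in\mathcal D$ is at distance at least $R=c_1/\sqrt n$ from every $x^{*i}$. Adding a robot at $p$ lowers $w_{\mathbf x^*}$ by at least $R^2/2$ on $B(p,R/4)\cap\mathcal D$. It therefore lowers the cost by at least $c_2n^{-2}\min f$.

Let $W^i$ be the set of points strictly nearer to $x^{*i}$ than to the other original robots. Subsequently removing robot $i$ raises the cost by at most $\nu(W^i)\max f$. Optimality gives $\nu(W^i)\ge c_2\alpha n^{-2}$, so the robots are distinct. Optimality also forces $x^{*i}$ to be the $f\nu$-centroid of $W^i$.

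For small $c_3$, a strip of width $\tau=c_3\alpha n^{-2}$ has $\nu$-mass at most $\nu(W^i)/2$. The centroid is therefore at distance at least $\alpha\tau/2$ from every supporting line of $\mathcal V^i$. Hence
$$B(x^{*i},3h)\subset\mathcal V^i,\qquad h=\alpha\tau/6=c_4(\alpha/n)^2.$$
The discs $B(x^{*i}+2hv,h)$, for unit vectors $v$, show that $\mathbf x^*$ is $h$-spread. The hypothesis on $\nu$ gives $m_\rho\ge c_5\rho^2$, and (7) yields $\kappa_0$.

For a Matérn kernel, $\mathcal H$ is the restriction of the Sobolev space $H^{s+1}(\mathbb R^2)$. We may take $\psi_j=\phi_j$, whose norm is $O(\rho^{-s})$ by scaling. Then (7) is at least a constant times $\rho^{3+s}$, as claimed.

**Step 5: part (c).** Changing the kernel by at most $\eta$ changes $\|u\|_k^2$ by at most $\eta\|u\|_\infty^2$. This completes the proof of Lemma 2. ∎

**Proof of Lemma 3.** Step 4 gives distinct interior points. Almost surely, the conclusion of Lemma 1 holds for some $\delta>0$. Combining it with Lemma 2(a) and (6) proves (a).

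Near $\mathbf x^*$, ties have zero area. Dominated convergence shows that the gradient is $\langle g_{\mathbf x},f\rangle$ and that $g_{\mathbf x}$ is continuous in $L^1$.

Under a displacement $v$, the bisector of robots $i,j$ moves toward $x^j$ by $a_{ij}(q)/|x^i-x^j|+O(|v|^2)$ at its point $q$. The bisectors bounding one cell are distinct lines through the interior of $\mathcal D$, so corners contribute area $O(|v|^2)$. Differentiating the gradient, using uniform continuity of $f$, gives (2). The edge integrals are continuous in $\mathbf x$ by dominated convergence, and (2) is locally bounded and linear in the density. This gives the $C^2$ property and (c).

Finally, near $\mathbf x^*$, part (a) gives $r(\mathbf x)\ge c_f|\mathbf x-\mathbf x^*|^2/n$. Hence $H\succ0$. ∎

## Appendix D. Proof of Theorem 1

Put $u_t=w_{\mathbf x_t}-w_{\mathbf x^*}$ and $\bar\sigma_t=\sigma_{t-1}(\tilde x_t)$. Since $\langle u_t,\hat f_t\rangle\le0$,
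$$r_t\le\langle u_t,f-\hat f_t\rangle\le\|u_t\|_\infty\|f-\hat f_t\|_1.\tag{8}$$

By Jensen's inequality, for $\theta>0$,
$$E\big[e^{\theta\|f-\mu_{t-1}\|_1}\mid\text{past}\big]\le2e^{\theta^2\bar\sigma_t^2/2}.$$
Thus $\|f-\mu_{t-1}\|_1>\sqrt{b_t}\,\bar\sigma_t$ has probability at most $2e^{-b_t/2}=6\delta/(\pi^2t^2)$. By a union bound, with probability at least $1-\delta$,
$$\|f-\hat f_t\|_1\le(\sqrt{b_t}+\sqrt{\beta_t})\bar\sigma_t\qquad\text{for all }t.$$

We next use the information-gain argument of Srinivas et al. (2012). Let $v_t\in[\bar\sigma_t^2,1]$ be the posterior variance at $\tilde x_t$ computed from the earlier probe locations alone. Concavity of the logarithm and the Schur complement formula give
$$\sum_{t\le T}\bar\sigma_t^2\le c_\sigma\sum_{t\le T}\tfrac12\log(1+\sigma^{-2}v_t)\le c_\sigma\gamma_T.\tag{9}$$
Hence $\sum_{t\le T}\|f-\hat f_t\|_1^2\le\Gamma_T$. Part (a) follows from (8), $\|u_t\|_\infty\le1$ and Cauchy–Schwarz. Part (b) follows from (8) and (5).

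For (c), the error $f-\mu_{t-1}$ lies almost surely in the range of the covariance operator. The first inequality in (8) therefore gives
$$r_t\le\lambda^{-1/2}\|u_t\|_k\|f-\mu_{t-1}\|_2.$$
On the event of Lemma 1, it follows that $r_t\le2\|f-\mu_{t-1}\|_2^2/(\delta\lambda)$. By (9), $E\sum_{t\le T}\|f-\mu_{t-1}\|_2^2\le c_\sigma\gamma_T$, and Markov's inequality gives the bound. For rank $d$, we have $\gamma_T\le\frac d2\log(1+T/(d\sigma^2))$. ∎

## Appendix E. Proof of Theorem 2

We use the following consequence of van der Vaart and Wellner (1996, Theorems 2.6.7, 2.14.1 and 2.14.5, with envelope $|y|$). Let $\mathcal U\subset C(S)$ consist of functions bounded by 1 whose subgraphs have VC dimension at most $d\ge1$. Let $(q_j,y_j)$ be i.i.d., with $y_j$ sub-Gaussian. Then
$$\Big\|\sup_{u\in\mathcal U}\Big|\frac1m\sum_{j\le m}y_ju(q_j)-Ey_1u(q_1)\Big|\Big\|_{\psi_2}\le C\|y_1\|_{\psi_2}\sqrt{d/m},$$
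where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm and $C$ is absolute.

Condition on $f$. Let $\mathcal U$ consist of the nonzero functions $w_{\mathbf x}-w_{\mathbf x^*}$ on $S$, each divided by its sup norm. The subgraph $\{(q,y):y<u(q)\}$ of each is an intersection of $n$ positivity sets of functions in
$$\operatorname{span}\{1,\ q_1,\ q_2,\ y,\ |q|^2-w_{\mathbf x^*}(q)\},$$
where $q_1,q_2$ here denote the coordinates of $q$. These positivity sets have VC dimension at most 5. Their $n$-fold intersections have VC dimension at most $10n\log_2(3n)$ (Blumer et al., 1989, Lemma 3.2.3).

Let $Z$ be the supremum above and put $\xi=mZ^2/B_f$. For a suitable $C_0$, we have $E[e^\xi\mid f]\le2$. A minimizer $\hat{\mathbf x}$ of (1) satisfies $r(\hat{\mathbf x})\le Z\|w_{\hat{\mathbf x}}-w_{\mathbf x^*}\|_\infty$. By (5), on the event of Lemma 1,
$$r(\hat{\mathbf x})\le\frac{2B_f}{\delta\kappa_f^2}\,\frac{\xi}{m}.\tag{10}$$

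Let $\xi_j$ be this variable for block $j$. The $\xi_j$ are independent given $f$, so $\prod_{j<J}(e^{\xi_j}/2)$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-\delta$,
$$\sum_{j<J}\xi_j\le J\log2+\log(1/\delta)\qquad\text{for all }J.\tag{11}$$
Step 1 costs at most $\|f\|_\infty$. By (10), block $j+1$ costs at most $4B_f\xi_j/(\delta\kappa_f^2)$. Taking $J=\lfloor\log_2T\rfloor$ in (11) proves the theorem. ∎

## Appendix F. Proof of Theorem 3

### F.1 A Posterior Variance Inequality

After adaptively chosen measurements at points $q_j$ with noise variances $s_j^2$, the posterior is the usual Gaussian posterior for those points. For bounded $u:\mathcal D\to\mathbb R^d$ and every $\psi\in\mathcal H^d$,
$$\Big(\int u\cdot\psi\,d\nu\Big)^2\le Q(\psi)\operatorname{tr}\operatorname{Cov}(\langle u,f\rangle\mid\text{data}),\qquad Q(\psi)=\|\psi\|_{\mathcal H^d}^2+\sum_j\frac{|\psi(q_j)|^2}{s_j^2}.\tag{12}$$

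To prove this for $d=1$, let $a_j$ be the coefficients of the measurements in the posterior mean of $\langle u,f\rangle$. Put
$$e=\int u(q)k(\cdot,q)\,d\nu(q)-\sum_ja_jk(\cdot,q_j).$$
The posterior variance is $\|e\|_{\mathcal H}^2+\sum_ja_j^2s_j^2$, while $\langle u,\psi\rangle=\langle e,\psi\rangle_{\mathcal H}+\sum_ja_j\psi(q_j)$. Cauchy–Schwarz gives (12), and applying it again over coordinates gives general $d$.

The inequality holds for all $\psi$ simultaneously, so $\psi$ may be chosen depending on $f$.

### F.2 Lower Bound

**Step 1: a logarithmic law of large numbers.** Fix rational $\varepsilon\in(0,1)$ and $K>0$, a rational $2n\times2n$ matrix $A$, and a rational configuration $\mathbf z$. Relabel each $\mathbf x_t$ to be as close as possible to $\mathbf z$. This does not change the regret.

For the analysis only, add at each step an auxiliary measurement $y'_t$ at an independent point $q'_t\sim\nu_0$, with Gaussian noise of variance $1/\varepsilon$. The algorithm does not see it. Let $\mathcal G_t$ be generated by the algorithm's randomization and all real and auxiliary data before step $t$. Define
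$$Y_t=\min\{K,\ t|A\nabla\ell(f,\mathbf x_t)|^2\},\qquad D_t=Y_t-E[Y_t\mid\mathcal G_t].$$

Let $t\ge2s$. The average of $g_{\mathbf x_s}(q'_j)y'_j$ over $s\le j<t$ is $\mathcal G_t$-measurable and estimates $\nabla\ell(f,\mathbf x_s)$ with mean squared error $O(1/t)$. The map $v\mapsto\min\{K,s|Av|^2\}$ is $2\|A\|\sqrt{Ks}$-Lipschitz. Thus $D_s$ is within $O(\sqrt{s/t})$ in $L^1$ of a bounded $\mathcal G_t$-measurable variable.

Since $E[D_t\mid\mathcal G_t]=0$ and $|D_t|\le K$, we obtain
$$|ED_sD_t|\le C\sqrt{s/t}.$$
For $s\le t<2s$, the same bound follows from boundedness. Therefore $E(\sum_{t\le T}D_t/t)^2=O(\log T)$.

We conclude as in the almost sure central limit theorem (Lacey and Philipp, 1990). Apply Chebyshev's inequality and Borel–Cantelli along $T_j=\lceil e^{j^2}\rceil$, and use $|D_t|\le K$ between these times. This gives
$$\sum_{t\le T}D_t/t=o(\log T)\qquad\text{almost surely}.\tag{13}$$
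There are countably many choices of $(\varepsilon,K,A,\mathbf z)$, so (13) holds for all of them at once.

**Step 2: choice of parameters.** Fix an outcome with $f>0$ on which (13) and Lemma 3 hold. Let $T$ run along a sequence attaining the lower limit. We may assume that $R_T=O(\log T)$ along it. Put $u^*=H^{-1/2}g_{\mathbf x^*}$ and $J=\int|u^*|\,d\nu_0$.

Given $\varepsilon$, approximate $u^*/|u^*|$ in $L^1$ by a continuous field of norm less than 1 that vanishes at the points $x^{*i}$. Then approximate this field uniformly using Assumption 3. We obtain $\psi\in\mathcal H^{2n}$ with
$$|\psi|\le1,\qquad|\psi(x^{*i})|^2<\varepsilon,\qquad\int\psi\cdot u^*\,d\nu_0>(1-\varepsilon)J.$$

By Lemma 3, $r(\mathbf x^*+v)=\frac12v^\top Hv+o(|v|^2)$ and $\nabla\ell(f,\mathbf x^*+v)=Hv+o(|v|)$. Choose $A$ close to $H^{-1/2}$ and a neighborhood $U$ of $\mathbf x^*$ such that, for $\mathbf x\in U$ and all $i$,
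$$r(\mathbf x)\ge\tfrac{1-\varepsilon}2|A\nabla\ell(f,\mathbf x)|^2,\qquad\int\psi\cdot Ag_{\mathbf x}\,d\nu_0\ge(1-\varepsilon)J,\qquad|\psi(x^i)|^2\le\varepsilon.\tag{14}$$
Choose $\mathbf z$ so close to $\mathbf x^*$ that relabeling puts $\mathbf x_t$ in $U$ whenever $\operatorname{dist}(\mathbf x_t,\mathbf x^*)$ is small enough. By Lemma 3(a), each step with $\mathbf x_t\notin U$ costs at least a fixed positive amount. There are therefore $O(\log T)$ such steps up to time $T$.

**Step 3: the remaining uncertainty.** Call $t$ *good* if $\log^2T\le t\le T$ and $\mathbf x_t\in U$. For good $t$ and large $T$, the data in $\mathcal G_t$ satisfy
$$Q(\psi)\le\|\psi\|_{\mathcal H^{2n}}^2+\sigma^{-2}\big(t+n\varepsilon t+O(\log T)\big)+\varepsilon t\le t\big(\sigma^{-2}(1+n\varepsilon)+2\varepsilon\big).$$
The three terms multiplied by $\sigma^{-2}$ come from the probes, the steps in $U$, and the steps outside $U$.

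By (12) and (14), the conditionally Gaussian vector $\sqrt t\,A\nabla\ell(f,\mathbf x_t)$ has covariance of trace at least
$$\tau=\frac{(1-\varepsilon)^2J^2}{\sigma^{-2}(1+n\varepsilon)+2\varepsilon}.$$
Translating a centered Gaussian vector cannot increase the probability of a centered ball (Anderson, 1955). Removing the mean and shrinking the vector therefore gives $E[Y_t\mid\mathcal G_t]\ge E\min\{K,|\zeta|^2\}$, where $\zeta$ is centered Gaussian with $E|\zeta|^2=\tau$. Since $E|\zeta|^4\le3\tau^2$ and $\min\{K,x\}\ge x-x^2/(4K)$,
$$E[Y_t\mid\mathcal G_t]\ge\tau-\frac{3\tau^2}{4K}.$$

There are $O(\log^2T)$ steps up to $T$ that are not good, so their reciprocals sum to $O(\log\log T)$. By (13) and (14),
$$R_T\ge\frac{1-\varepsilon}2\sum_{t\text{ good}}\frac{Y_t}t\ge\frac{1-\varepsilon}2\Big(\tau-\frac{3\tau^2}{4K}-o(1)\Big)\log T.$$
Letting $K\to\infty$ and then $\varepsilon\to0$ gives the constant $\sigma^2J^2/2=C^*(f)$. This proves (a). ∎

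### F.3 Upper Bound

Condition on a positive $f$ satisfying Lemma 3 and the conclusion of Lemma 1 for some $\delta$. All limits below hold almost surely.

**Step 1: the pilot estimates.** The number of pilot probes by time $t$ is $(\varepsilon+o(1))t$. The estimate from pilot block $j$ is therefore used for $O(2^j)$ steps. By (11), $\sum_{j<J}\xi_j=O(J)$. Hence (10) gives $r(\mathbf z_t)\to0$ and $\sum_{t\le T}r(\mathbf z_t)=O(\log T)$.

By Lemma 3(a) and the labeling rule, $\mathbf z_t$ converges to one labeling of $\mathbf x^*$. There are finitely many labelings, so we fix one and argue on the event that it is the limit. Then
$$\sum_{t\le T}|\mathbf z_t-\mathbf x^*|^2=O(\log T).\tag{15}$$

With $m$ pilot probes, the histogram has $O(\sqrt m)$ cells. Each has diameter at most $2m^{-1/4}$ and mass at least $cm^{-1/2}$. Chernoff bounds and Borel–Cantelli show that eventually every cell contains at least $c\sqrt m/2$ probes, and that the largest average noise in a cell tends to zero in absolute value. Uniform continuity of $f$ gives $\sup|\bar f_t-f|\to0$. By Lemma 3, $H_t\to H$.

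**Step 2: bias and noise.** Write $|v|_H^2=v^\top Hv$ and
$$\mathbf z_t-H_t^{-1}\hat G_t-\mathbf x^*=a_t+\eta_t,\qquad a_t=\mathbf z_t-\mathbf x^*-H_t^{-1}\nabla\ell(f,\mathbf z_t).$$
We have $a_t=o(|\mathbf z_t-\mathbf x^*|)$. Hardy's inequality and (15) give
$$\sum_{t\le T}\Big|\frac1t\sum_{s\le t}a_s\Big|_H^2\le4\sum_{t\le T}|a_t|_H^2=o(\log T).\tag{16}$$

The $\eta_t$ are martingale differences. Their conditional fourth moments stay bounded because $p_t\ge\varepsilon$. Since $p_t\ge(1-\varepsilon)\pi_t$,
$$E[|\eta_t|_H^2\mid f,\text{past}]\le(\sigma^2+o(1))\int\frac{|H_t^{-1/2}g_{\mathbf z_t}|^2}{p_t}\,d\nu_0\le\bar v+o(1),\qquad\bar v=\frac{2C^*(f)}{1-\varepsilon}.$$

**Step 3: summing the noise.** This is a quadratic strong law of the type used by Lai and Robbins (1979). Recall that a square-integrable martingale $M$ converges where its predictable variation $\langle M\rangle$ stays bounded, and is $o(\langle M\rangle)$ elsewhere (Williams, 1991, §§12.13–12.14).

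Let $N_t=\sum_{s\le t}\eta_s$. The fact just quoted gives $N_t/t\to0$. Put $U_t=|N_t|_H^2/t$ and $U_0=0$. Then
$$U_t-U_{t-1}=\frac{-U_{t-1}+2N_{t-1}^\top H\eta_t+|\eta_t|_H^2}{t}.$$
Summing yields
$$W_T:=\sum_{t\le T}\frac{U_{t-1}}t\le\sum_{t\le T}\frac{2N_{t-1}^\top H\eta_t}t+\sum_{t\le T}\frac{|\eta_t|_H^2}t.$$
The first sum on the right has predictable variation $O(W_T)$, so it is $o(W_T)+O(1)$. The second differs from the sum of its conditional means by a convergent martingale. Hence $W_T\le(\bar v+o(1))\log T$. Since $(t+1)/t\to1$, also
$$\sum_{t\le T}|N_t/t|_H^2\le(\bar v+o(1))\log T.\tag{17}$$

The averages in Algorithm 3 converge to the interior point $\mathbf x^*$, so the projection is eventually inactive. Moreover, $r_t=(\frac12+o(1))|\mathbf x_t-\mathbf x^*|_H^2$. Combining (16) and (17) by the triangle inequality in $\ell^2$ gives $R_T\le(\bar v/2+o(1))\log T$. This proves (b). ∎

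## Appendix G. Proof of Theorem 4

**Upper bound.** On the event of Lemma 1, inequality (10) with $m=n2^j$ bounds the regret of epoch $j$ by
$$2^j\Big(\|f\|_\infty+\frac{2B_f}{n\delta\kappa_f^2}\,\xi_j\Big).$$
If step $T$ lies in epoch $J$, then $\sum_{j\le J}2^j\le4\sqrt T$. Let $\bar\xi$ be the average of $\xi_0,\dots,\xi_J$ with weights proportional to $2^j$. Convexity gives $Ee^{\bar\xi}\le2$, so $\bar\xi\le\log(2/\delta)$ with probability at least $1-\delta$. This proves (a).

**Lower bound.** Given $\mathbf x$, let $W^i$ be the set of points assigned to robot $i$ by the nearest-robot rule, with ties going to the lowest index. For $q\in W^i$, let $e_{\mathbf x}(q)$ be the first coordinate of $q-x^i$.

Suppose $f>0$. Moving each robot to the centroid of its set and applying Cauchy–Schwarz gives
$$r(\mathbf x)\ge\sum_i\frac{|\int_{W^i}(q-x^i)f\,d\nu_0|^2}{\int_{W^i}f\,d\nu_0}\ge\frac{\langle e_{\mathbf x},f\rangle^2}{\|f\|_1},\tag{18}$$
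where sets of zero mass are omitted.

Given the past, $G_t=\langle e_{\mathbf x_t},f\rangle$ is Gaussian. Call its conditional variance $s_t^2$, and put $\theta=\delta/4$. Then $P(|G_t|<\theta s_t)\le\theta$. By Markov's inequality, with probability at least $1-\delta/2$,
$$|G_t|\ge\theta s_t\quad\text{for at least }T/2\text{ of the steps }t\le T.\tag{19}$$

Fix a positive $f$ satisfying Lemma 3. The $n$ evaluations at the points $x^{*i}$ and the functional $\langle e_{\mathbf x^*},\cdot\rangle$ are continuous and linearly independent on $C(\mathcal D)$. They remain independent on any dense subspace. Assumption 3 therefore gives a Lipschitz $\psi\in\mathcal H$ with
$$\psi(x^{*i})=0\text{ for all }i,\qquad\langle e_{\mathbf x^*},\psi\rangle=1.$$
By Lemma 3, there are constants $C_f,c'_f>0$ such that:

- $\sum_i\psi(x^i)^2\le C_f\,r(\mathbf x)$ for all $\mathbf x$;
- $\langle e_{\mathbf x},\psi\rangle\ge\frac12$ whenever $r(\mathbf x)<c'_f$.

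Suppose $R_T\le\sqrt T$. All measurements are taken at robot positions, so at every step $t\le T$,
$$Q(\psi)\le C'_f\sqrt T,\qquad C'_f=\|\psi\|_{\mathcal H}^2+\sigma^{-2}C_f.$$
By (12) and (18), each step counted in (19) satisfies
$$r_t\ge\min\Big\{c'_f,\ \frac{\theta^2}{4C'_f\|f\|_1\sqrt T}\Big\}.$$
Whether or not $R_T\le\sqrt T$, it follows that (19) implies $R_T\ge c(f)\theta^2\sqrt T$. Here $c(f)\in(0,1]$ depends on neither $T$ nor the algorithm. It can be chosen measurably by constructing $\psi$ from a countable dense family.

Finally, choose $c''>0$ with $P(f>0,\ c(f)<c'')\le\delta/2$. Then $c=c''\theta^2$ proves (b). ∎
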